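\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\Reg}{R_{\mathrm{DES}}}
\newcommand{\Probe}{\mathsf{Probe}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{One Row and One Column Are Enough:\\ A Short Regret Proof for Bandits with Evolving States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Bandits with Deterministically Evolving States} (B-DES), mean rewards are multiplied by a hidden state, which moves at rate $\lambda$ toward the end state of the arm just played. The main theorem of Khosravi, Paes Leme, Podimata and Tsorvantzis bounds the regret against the best sequence of arms by $\calO((K\log T\cdot\log\lambda/\log(1-\lambda))^{1/3}T^{2/3})$, given a known replenishing arm. We derive this from the bound $\calO((K\log K)^{1/3}T^{2/3}+K\log T/\lambda)$, whose leading term does not depend on $\lambda$. The proof consists of three short lemmas, and its only outside ingredient is Hoeffding's lemma. It measures one row and one column of a rank-one matrix and never resets the state. Two separate supplements treat an unknown replenishing arm and the limit $\lambda\to1$.
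\end{abstract}

\section{Introduction}

What a platform shows a user today changes how likely that user is to click tomorrow. \citet{hohnhold} measured this effect for online ads, and \citet{kppt} turned it into a bandit problem. Each of $K$ arms has a reward $r_i$ and an end state $b_i$. Playing arm $i$ in state $q$ gives a click with probability $r_iq$ and moves the state a $\lambda$-fraction of the way to $b_i$. The learner sees only the clicks and competes with the best sequence of $T$ arms.

The main theorem of \citet[Theorem~3.1]{kppt} concerns a general rate $\lambda\in(0,1)$. It gives regret $\calO(B)$, where
\begin{equation}\label{eq:B}
B=\bigl(K\,h(\lambda)\log T\bigr)^{1/3}\,T^{2/3},
\qquad h(\lambda)=\frac{\log\lambda}{\log(1-\lambda)} .
\end{equation}
Their proof learns the two parameters of each arm separately. Before every sample of $r_i$, it restores the state to nearly $1$ by playing a known \emph{replenishing} arm many times. It then estimates $r_ib_i$, divides the two estimates, and bounds the tails of the ratio. This last step is the longest, and it breaks down for small $r_i$: if $r_i=0$, both estimates vanish whatever $b_i$ is. We show that the resets and the tail bound can both be dropped.

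\subsection{Our Contributions}

Our proof (Section~\ref{sec:general}) rests on three observations.
\begin{enumerate}
\item Planning needs only the rank-one matrix of products $r_ib_j$.
\item Any entry $r_ib_j$ can be measured directly, by comparing alternation between $i$ and $j$ with repetition of $i$.
\item The column of the replenishing arm and the row through its largest entry determine the matrix. Errors grow by a factor of at most $5$, however small the rewards are.
\end{enumerate}
Only the second involves probability. The resulting bound has the same rate in $T$ or better, and it pays for slow evolution only additively (Table~\ref{tab:summary}).

The rest of the paper is not needed for this proof. Section~\ref{sec:unknown} removes the replenishing arm at an additive cost of $\calO(K^2\log T)$ and shows that a cost of $\Omega(K^2)$ is unavoidable. Appendix~\ref{app:fast} makes the constant in $\calO(B)$ uniform as $\lambda\to1$, up to an additive term.

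\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Regret, up to an absolute constant & \\
\midrule
Known replenishing arm & $(K\log K)^{1/3}T^{2/3}+K\log T/\lambda$ & Thm~\ref{thm:main}\\
No known replenishing arm & $(K\log K)^{1/3}T^{2/3}+K\log T/\lambda+K^2\log T$ & Thm~\ref{thm:unknown}\\
Known replenishing arm, $\lambda\ge1/2$ & $(K\log K)^{1/3}((1-\lambda)T)^{2/3}+K\sqrt{T\log T}$ & Thm~\ref{thm:fast}\\
\bottomrule
\end{tabular}
\caption{The upper bounds of this paper.}\label{tab:summary}
\end{table}

\subsection{Related Work}

The closest work is \citet{kppt}, and we know of no other proof of their bound. We keep their scheme of exploring and then planning, and we reprove their formula for the state. They also note that $(r,b)$ matters only up to rescaling. In their Appendix~E.2 they compute the limiting state under alternation in order to estimate an unknown $\lambda$. We use the same limit to measure $r_ib_j$.

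\citet{choi} study bandits with general latent linear dynamics and bilinear rewards. They obtain regret $\widetilde\calO(T^{2/3})$ by learning the map from actions to rewards rather than the hidden parameters. Our first observation is the scalar case of that idea. \citet{hwang} improve the rate to $\widetilde\calO(\sqrt T)$ using confidence ellipsoids over blocks of actions. With $K$-dimensional actions their bound scales as $K^2\sqrt T$. It is better for fixed $K$ and $\lambda$ as $T\to\infty$, but it does not imply~\eqref{eq:B}.

Rebuilding a low-rank matrix from the rows and columns through a large pivot is known as cross approximation \citep{bebendorf,goreinov}. \citet{shah} use a related reconstruction in reinforcement learning. Lemma~\ref{lem:cross} is an elementary rank-one case of this method. In rank-one bandits \citep{katariya}, the learner samples entries of such a matrix directly and there is no state.

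The stopping rule of Section~\ref{sec:unknown} is the inverse sampling rule of \citet{cacoullos}. Using collected reward as a clock under an unknown multiplier appears in \citet{lykouris}. Appendix~\ref{app:fast} uses optimism with replanning whenever a count doubles, as in \citet{jaksch}; \citet{liu} apply this approach to linear bandits with memory.

\section{Model \& Preliminaries}\label{sec:model}

There are $K\ge2$ arms and $T\ge2$ rounds, and the rate $\lambda\in(0,1]$ is known. An \emph{instance} is an unknown pair $r,b\in[0,1]^K$. The hidden state starts at $q_1=1$. In round $t$ the learner plays an arm $I_t$ and observes $Y_t\sim\mathsf{Bern}(r_{I_t}q_t)$. The state then becomes
\begin{equation}\label{eq:state}
q_{t+1}=(1-\lambda)q_t+\lambda b_{I_t}.
\end{equation}
Let $\pi^\star\in[K]^T$ be a sequence with the largest total mean reward, and call that total $\mathsf{OPT}$. The regret is $\Reg(T)=\mathsf{OPT}-\E\sum_t r_{I_t}q_t$. Logarithms are natural, and $\calO(\cdot)$ hides absolute constants unless we say that a parameter is fixed.

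We use Hoeffding's lemma \citep{hoeffding}: a random variable $X\in[0,1]$ satisfies $\E e^{s(X-\E X)}\le e^{s^2/8}$ for every real $s$.

\subsection{The Statement to Be Proved}\label{sec:statement}

Put $\eps=B/T$. Theorem~3.1 of \citet{kppt} assumes a known replenishing arm, meaning an arm $i_R$ with $b_{i_R}\ge1-\eps$. We need only a known \emph{anchor}, meaning an arm $c$ with $b_c\ge\frac12\max_jb_j$. Two points about their statement need care. Both can be seen on instances with $b\equiv1$, where the state is constant.

\textbf{The algorithm has to change.} Let one arm other than $i_R$ have reward $1$ and all others reward $0$, so that each pull of $i_R$ costs $1$. Their Algorithm~2 makes $K\log T/\eps^2=B/h(\lambda)$ resets, and their proof takes each to last $\log(\lambda\eps)/\log(1-\lambda)$ rounds. The resets alone cost $B\log(\lambda\eps)/\log\lambda$, which has order $B\log T$ for fixed $K$ and $\lambda$. We therefore read the theorem as saying that regret $\calO(B)$ is attainable, and we prove this without the extra logarithm.

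\textbf{The constant cannot be uniform all the way to $\lambda=1$.} These instances include all ordinary Bernoulli bandits, whose minimax regret is $\Omega(\sqrt{KT})$ for $T\ge K$ \citep{auer}. But $B\to0$ as $\lambda\to1$. So either the constant depends on $\lambda$ near $1$, or the bound needs an additive term. Corollary~\ref{cor:main} proves the first version and Theorem~\ref{thm:fast} the second.

\section{General Evolution Rate}\label{sec:general}

This section contains the whole proof of the following two statements.

\begin{theorem}\label{thm:main}
Let $\lambda\in(0,1]$ and let $c$ be an anchor. With $n=\lceil (T/K)^{2/3}(\log K)^{1/3}+(\log T)/\lambda\rceil$, Algorithm~\ref{alg:main} has regret
\[
\Reg(T)=\calO\Bigl((K\log K)^{1/3}\,T^{2/3}+\frac{K\log T}{\lambda}\Bigr).
\]
\end{theorem}

\begin{corollary}[The bound of Khosravi et al.]\label{cor:main}
Let $\lambda\in(0,1)$ and $c=i_R$. Then Algorithm~\ref{alg:main} has regret $\calO((1-\lambda)^{-2/3}B)$. This is $\calO(B)$ for every fixed $\lambda\in(0,1)$, with one absolute constant for all $\lambda\in(0,1/2]$.
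\end{corollary}

\subsection{Relaxation: Planning with Approximate Products}

\begin{lemma}\label{lem:plan}
Let $(r,b)$ and $(\hr,\hb)$ be instances, and put $\Delta=\max_{i,j}|\hr_i\hb_j-r_ib_j|$. Play the same sequence of at most $T$ arms in both, from any two starting states in $[0,1]$. The total mean rewards differ by at most $T\Delta+1/\lambda$.
\end{lemma}

\begin{proof}
Unrolling~\eqref{eq:state}, the $t$-th mean reward of a sequence $\sigma$ started in state $q$ is
\begin{equation}\label{eq:mean}
(1-\lambda)^{t-1}q\,r_{\sigma_t}+\sum_{s<t}\lambda(1-\lambda)^{t-1-s}\,r_{\sigma_t}b_{\sigma_s}.
\end{equation}
In either instance, the first terms add up over $t$ to a number in $[0,1/\lambda]$. The weights in the sum add up to at most $1$, so for each $t$ the two sums differ by at most $\Delta$.
\end{proof}

\subsection{Estimating One Column and One Row}

A \emph{$(j,i)$-block} plays the pair ``$j$, then $i$'' $2n$ times in a row. Its output is the average reward of the second arm over the last $n$ pairs. The procedure $\Probe(i,j)$ runs a $(j,i)$-block with output $A$ and then an $(i,i)$-block with output $A'$. It returns
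\[
(2-\lambda)A-(1-\lambda)A',\qquad\text{clipped to }[0,1].
\]
A probe takes $8n$ rounds and may start in any state.

\begin{algorithm}[ht]
\caption{B-DES with a known anchor $c$}\label{alg:main}
\DontPrintSemicolon
For every arm $i$, set $x_i\gets\Probe(i,c)$. Choose $a\in\arg\max_i x_i$.\;
For every arm $j$, set $\hb_j\gets\Probe(a,j)$ and $\hr_j\gets x_j/x_a$, with $0/0=0$.\;
In the remaining rounds, play a sequence that is optimal for $(\hr,\hb)$ started in state $1$.\;
\end{algorithm}

Let $\delta$ be the largest error $|\Probe(i,j)-r_ib_j|$ among the $2K$ probes of Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:probe}
If $n\ge(\log T)/\lambda$, then $\E\delta\le 3/T+3\sqrt{\log(8K)/(2n)}$.
\end{lemma}

\begin{proof}
In a $(j,i)$-block, the state seen by the second arm changes from one pair to the next by the map $q\mapsto(1-\lambda)^2q+\lambda(1-\lambda)b_i+\lambda b_j$. Its fixed point $p_{ij}\in[0,1]$ is
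\[
p_{ij}=\frac{(1-\lambda)b_i+b_j}{2-\lambda},
\qquad\text{so that}\qquad
(2-\lambda)\,r_ip_{ij}-(1-\lambda)\,r_ip_{ii}=r_ib_j .
\]
In the last $n$ pairs this state is within $(1-\lambda)^{2n}\le1/T$ of $p_{ij}$. For $k\le4K$, let $Z_k$ be the output of the $k$-th block minus its mean given the history before that block. Clipping cannot increase an error, so $\delta\le3/T+3\max_k|Z_k|$.

Given that history, the states in the block are determined and its rewards are independent. Hoeffding's lemma gives $\E e^{\pm sZ_k}\le e^{s^2/(8n)}$. By Jensen's inequality, for $s>0$,
\[
\E\max_k|Z_k|\le\frac1s\log\sum_k\E\bigl(e^{sZ_k}+e^{-sZ_k}\bigr)\le\frac{\log(8K)}{s}+\frac{s}{8n}.
\]
Take $s=\sqrt{8n\log(8K)}$.
\end{proof}

The vectors $\hr$ and $\hb$ need not be close to $r$ and $b$, but their products are close to the true products.

\begin{lemma}\label{lem:cross}
If $c$ is an anchor, then $|\hr_i\hb_j-r_ib_j|\le5\delta$ for all $i,j$.
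\end{lemma}

\begin{proof}
By the choice of $a$ we have $\hr_i\in[0,1]$ and $\hr_ix_a=x_i$, even when $x_a=0$. Hence
\[
b_c\,|\hr_ir_a-r_i|=|\hr_i(r_ab_c-x_a)+(x_i-r_ib_c)|\le2\delta .
\]
Since $b_j\le2b_c$,
\[
|\hr_i\hb_j-r_ib_j|\le\hr_i\,|\hb_j-r_ab_j|+b_j\,|\hr_ir_a-r_i|\le\delta+4\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The probes occupy at most $16Kn$ rounds, each costing at most $1$. If rounds remain, let $\sigma$ be the sequence played in them and $\sigma^\star$ the corresponding part of $\pi^\star$. In the instance $(\hr,\hb)$ started in state $1$, the sequence $\sigma$ earns at least as much as $\sigma^\star$. Apply Lemma~\ref{lem:plan} to each of the two, with $\Delta\le5\delta$ from Lemma~\ref{lem:cross}. In the true instance, $\sigma$ then trails $\sigma^\star$ by at most $2(5\delta T+1/\lambda)$, whatever states they start in. By Lemma~\ref{lem:probe},
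\begin{equation}\label{eq:total}
\Reg(T)\le16Kn+\frac2\lambda+30+30\,T\sqrt{\frac{\log(8K)}{2n}} .
\end{equation}
Substituting $n$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $\eps>1/2$, then $\Reg(T)\le T\le2B$. Otherwise $i_R$ is an anchor. Put $L=K\log T/\lambda$. We claim that $\Reg(T)=\calO(L^{1/3}T^{2/3})$. This is trivial if $L\ge T$. If $L<T$, then $\log K\le2\log T$ and $L\le L^{1/3}T^{2/3}$, so it follows from Theorem~\ref{thm:main}. Finally, $\log\frac1\lambda\ge1-\lambda$ and $\log\frac1{1-\lambda}\le\frac\lambda{1-\lambda}$ give
\begin{equation}\label{eq:h}
h(\lambda)\ge(1-\lambda)^2/\lambda,
\end{equation}
and so $L^{1/3}T^{2/3}\le(1-\lambda)^{-2/3}B$.
\end{proof}

\textbf{Running time.} To carry out Line~3 efficiently, round the simulated state down to a multiple of $T^{-2}$ after each step. This changes each state by at most $1/T$ and each total reward by at most $1$. Dynamic programming over the grid takes $\calO(KT^3)$ operations and adds at most $2$ to the regret.

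\section{Unknown Replenishing Arm}\label{sec:unknown}

Lemma~\ref{lem:cross} remains true with the roles of $r$ and $b$ exchanged. An arm with a large reward can therefore replace the anchor, and random play finds such an arm.

\begin{theorem}\label{thm:unknown}
For $\lambda\in(0,1]$, there is an algorithm that needs no information about the arms and has regret $\calO((K\log K)^{1/3}T^{2/3}+K\log T/\lambda+K^2\log T)$.
\end{theorem}

\begin{proof}
We may assume $K\le T$. Play independent uniformly random arms until some arm $w$ has collected $m=\lceil18\log T\rceil$ clicks, or until time runs out. Let $\tau$ be the number of rounds used, and let $S_i(t)$ count the clicks of arm $i$ up to round $t$. Let $i^\star$ be an arm with the largest reward $r^\star$, and put $b^\star=\max_jb_j$.

\emph{The search is cheap.} Summing~\eqref{eq:state} gives $\lambda\sum_{t\le\tau}(q_t-b_{I_t})=1-q_{\tau+1}\ge0$. Both $q_t$ and the event $\{t\le\tau\}$ are determined before round $t$, so
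\[
m\ge\E S_{i^\star}(\tau)=\frac{r^\star}K\,\E\sum_{t\le\tau}q_t\ge\frac{r^\star}K\,\E\sum_{t\le\tau}b_{I_t}\ge\frac{r^\star b^\star}{K^2}\,\E\tau .
\]
By~\eqref{eq:mean}, $\pi^\star$ earns at most $r^\star b^\star\tau+1/\lambda$ in these rounds. They therefore cost at most $K^2m+1/\lambda$ in expectation.

\emph{The winner is good.} Fix $i$ with $r_i<r^\star/2$, and let $W_t=(3/2)^{S_i(t)}(3/4)^{S_{i^\star}(t)}$. In each round of the search, the conditional mean of $W_t/W_{t-1}$ is $1+\frac{q_t}K(\frac{r_i}2-\frac{r^\star}4)\le1$. Thus $\E W_\tau\le1$. If $i$ wins, then $W_\tau\ge(9/8)^m\ge T^2$. By Markov's inequality and a union bound, an arm of this kind wins with probability at most $1/T$. This event adds at most $1$ to the regret.

After the search, run Algorithm~\ref{alg:main} transposed. That is, set $x_j=\Probe(w,j)$, choose $a\in\arg\max_jx_j$, and plan with $\hr_i=\Probe(i,a)$ and $\hb_j=x_j/x_a$. When $r_w\ge r^\star/2$, the transposed Lemma~\ref{lem:cross} gives $\Delta\le5\delta$. The proof of~\eqref{eq:total} allows any starting states, so it bounds the regret after round $\tau$.
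\end{proof}

For $T\ge K^{5/2}\log T$ the new term is at most $(K\log T)^{1/3}T^{2/3}$, so the bound of Corollary~\ref{cor:main} holds without a known replenishing arm. Theorem~B.3 of \citet{kppt} asserts this with no condition relating $K$ and $T$. The next proposition shows that a condition is needed, and that the exponent $5/2$ is the right one: at $\lambda=1/2$ we have $B=o(K^2)$ whenever $T=o(K^{5/2}/\sqrt{\log K})$.

\begin{proposition}
Let $\lambda=1/2$, let $K\ge32$ be a multiple of $8$, and let $T\ge T_0=K^2/16$. Every algorithm that is given no information about the arms has regret at least $K^2/128-2$ on some instance with $\max_jb_j=1$.
\end{proposition}

\begin{proof}
Draw arms $a$ and $c$ independently and uniformly. Set $r_a=b_c=1$ and all other parameters to $0$. Fix the learner's random seed, and let $\sigma$ be the sequence it plays if it never sees a click. Averaging~\eqref{eq:mean} over $a$ and $c$ shows that $\sigma$ gets at most $2/K+T_0/K^2\le1/8$ expected clicks in the first $T_0$ rounds. So the learner sees a click in these rounds with probability at most $1/8$, and earns at most $T_0/8$ in expectation.

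Alternating $c$ and $a$ earns at least $T_0/4$ in the same rounds. Copying the learner's arms afterwards loses at most $2$, by Lemma~\ref{lem:plan} with $\Delta=0$. The average regret is thus at least $T_0/8-2$.
\end{proof}

\section{Discussion}

Resetting the state before every sample makes the learner wait for the state to settle once per sample. Under alternation it waits once per block, which is why $\lambda$ leaves the leading term. We do not claim that the rate $T^{2/3}$ is optimal. A natural question is whether a known anchor allows regret $\widetilde\calO(\sqrt{KT})$ for constant $\lambda$. Near $\lambda=1$, we also leave a gap between the additive term $K\sqrt{T\log T}$ of Theorem~\ref{thm:fast} and the lower bound $\Omega(\sqrt{KT})$.

\appendix
\section{\emph{Fast} State Evolution: A Uniform Constant as $\lambda\to1$}\label{app:fast}

This appendix matters only if $\lambda$ tends to $1$ with $T$. Given the estimates of Section~\ref{sec:general}, it is a standard optimism argument.

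\begin{theorem}\label{thm:fast}
For $\lambda\in[1/2,1]$ and a known anchor, there is an algorithm with regret
\[
\calO\Bigl((K\log K)^{1/3}\bigl((1-\lambda)T\bigr)^{2/3}+K\sqrt{T\log T}\Bigr).
\]
\end{theorem}

Combine this with~\eqref{eq:h} and Corollary~\ref{cor:main}; the cases $\eps>1/2$ and $K>T$ are trivial. A known replenishing arm then gives regret $\calO(B+K\sqrt{T\log T})$ for all $\lambda\in(0,1)$, with one absolute constant. The second term is at most $B$ when $h(\lambda)\ge K^2\sqrt{(\log T)/T}$. For fixed $K$, this covers all rates up to $1-\widetilde\Theta(1/\sqrt T)$, the range in which \citet{kppt} apply their theorem.

\begin{proof}
We may assume $K^2\le T$. Put $\eta=1-\lambda$, and run Lines~1--2 of Algorithm~\ref{alg:main} with $n=\lceil(\eta T/K)^{2/3}(\log K)^{1/3}+2\log T\rceil$. For $\sigma\in[K]^T$, let $\mu_t(\sigma)$ and $\hmu_t(\sigma)$ be its mean rewards in round $t$ under $(r,b)$ and $(\hr,\hb)$, both started in state $1$ at round $1$. Put $d_{ij}=\lambda(r_ib_j-\hr_i\hb_j)\in[-1,1]$ and $\gamma=\eta\Delta+1/T$. Separating the term $s=t-1$ in~\eqref{eq:mean} shows that, in every round after the probes,
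\begin{equation}\label{eq:residual}
|\mu_t(\sigma)-\hmu_t(\sigma)-d_{\sigma_t\sigma_{t-1}}|\le\gamma .
\end{equation}

\emph{The algorithm.} Let $N_{ij}$ count the rounds since the probes ended in which $(I_t,I_{t-1})=(i,j)$. Let $e_{ij}$ be the average of $Y_t-\hmu_t(I)$ over these rounds, or $0$ if there are none. Play in phases. At the start of a phase, compute and freeze
\[
w_{ij}=\sqrt{\frac{2\log T}{\max\{1,N_{ij}\}}},\qquad
u_{ij}=e_{ij}+w_{ij}\ \text{clipped to }[-1,1],\qquad
g_t(\sigma)=\hmu_t(\sigma)+u_{\sigma_t\sigma_{t-1}} .
\]
Follow a continuation of the history that maximizes the sum of $g_t$ over all remaining rounds. End the phase when a count is raised to one of $1,2,4,\dots$.

\emph{Confidence bounds.} By the Azuma--Hoeffding inequality, an average of $N$ martingale differences, each with conditional range of length $1$, exceeds $w$ in absolute value with probability at most $2e^{-2Nw^2}$. Apply this to $Y_t-\mu_t(I)$ for each pair and each count $N\le T$, and use~\eqref{eq:residual}. With probability at least $1-2/T^2$, we have $|e_{ij}-d_{ij}|\le w_{ij}+\gamma$ for all pairs at the start of every phase. For a count of $0$ this is automatic, because $w_{ij}\ge1$. On this event every sequence $\sigma$ satisfies
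\begin{equation}\label{eq:sandwich}
\mu_t(\sigma)-2\gamma\le g_t(\sigma)\le\mu_t(\sigma)+2\gamma+2w_{\sigma_t\sigma_{t-1}} .
\end{equation}

\emph{One phase.} If two sequences agree on an interval of rounds, their sums of $g_t$ over it differ by at most $4$. Indeed, Lemma~\ref{lem:plan} with $\Delta=0$ bounds the difference in $\hmu$ by $2$, and the $u$-terms differ only in the first round. Let $E$ be the set of rounds of a phase, and let $\sigma$ be its plan. Overwriting $\sigma$ by $\pi^\star$ on $E$ gives another continuation $\sigma'$, which agrees with $\sigma$ after $E$. Optimality of $\sigma$ gives
\[
\sum_{t\in E}g_t(\sigma)\ge\sum_{t\in E}g_t(\sigma')-4\ge\sum_{t\in E}g_t(\pi^\star)-8 .
\]
By~\eqref{eq:sandwich}, the phase costs at most $8+\sum_{t\in E}(4\gamma+2w_{I_tI_{t-1}})$.

\emph{Summing over phases.} The final counts satisfy $\sum_{i,j}\sqrt{N_{ij}}\le K\sqrt T$. At most $2\sqrt N$ powers of two lie in $[1,N]$, so there are at most $1+2K\sqrt T$ phases. At the $k$-th occurrence of a pair, the frozen value of $\max\{1,N_{ij}\}$ is at least $k/2$. Its width is thus at most $2\sqrt{(\log T)/k}$, and all the widths add up to at most $4K\sqrt{T\log T}$. Therefore
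\[
\Reg(T)\le16Kn+4\eta T\,\E\Delta+\calO\bigl(K\sqrt{T\log T}\bigr).
\]
Lemmas~\ref{lem:probe} and~\ref{lem:cross} give $\E\Delta\le15/T+15\sqrt{\log(8K)/(2n)}$. Substituting $n$ finishes the proof.
\end{proof}

\end{document}
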